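\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem,algorithm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sqn}[1]{\|#1\|^2}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\xavg}{x^{\mathrm{avg}}}
\newcommand{\light}{i\ \mathrm{light}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\textbf{FLIX at the Shannon Limit: The Sharp Upload Cost of\\
Personalized Federated Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the FLIX formulation of federated learning, client $i$ deploys a mixture, with weight $\alpha_i$, of a shared model and its own optimal model. For $L_i$-smooth and $\mu_i$-strongly convex losses, Gasanov et al.\ showed that distributed gradient descent reduces an initial error bound $\Delta$ to $\epsilon$ in $\kappa\log(\Delta/\epsilon)$ rounds, each costing every client a full vector. We ask how many bits a client must upload during the whole run. Let $r_i=\alpha_i^2L_i/\sum_j\alpha_j^2\mu_j$. Under the same assumptions, we give a method with $O(\sqrt\kappa\log(\Delta/\epsilon))$ rounds in which every client with small $r_i$ uploads essentially $\frac12\log_2(1+r_i\Delta/\epsilon)$ bits per coordinate in total. We prove a lower bound with the same constants for all randomized interactive protocols. In particular, for $n\gg\kappa$ clients with equal parameters and a budget of $R$ bits per coordinate, the minimax error in high dimension is $(1+o(1))\frac{\kappa}{n}\frac{\Delta}{4^R-1}$. Earlier bounds determined the upload cost only up to a constant factor, and hence the error only up to a constant in the exponent.
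\end{abstract}

\section{INTRODUCTION}

In federated learning a server trains a model with the help of $n$ clients that keep their data to themselves, and the scarce resource is usually the link from a client to the server. \citet{flix} proposed a formulation in which personalization lightens the load on this link. Client $i$ computes the minimizer $x_i$ of its own loss $f_i$ and chooses $\alpha_i\in(0,1]$. The clients then jointly solve
\begin{equation}\label{eq:flix}\tag{FLIX}
\min_{x\in\R^d}\ \tilde f(x):=\frac1n\sum_{i=1}^n f_i\big(\alpha_ix+(1-\alpha_i)x_i\big).
\end{equation}
The main convergence result of that paper, its Theorem~2, concerns $L_i$-smooth and $\mu_i$-strongly convex losses. Write $L_\alpha=\frac1n\sum_i\alpha_i^2L_i$, $\mu_\alpha=\frac1n\sum_i\alpha_i^2\mu_i$ and $\kappa=L_\alpha/\mu_\alpha$. Let $\xavg$ and $V$ be the mean and the variance of the $x_i$ under weights proportional to $\alpha_i^2L_i$. The proof shows that $K$ rounds of distributed gradient descent from $\xavg$ give
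\begin{equation}\label{eq:source}
\tilde f(x^K)-\min\tilde f\le(1-1/\kappa)^K\Delta,\qquad \Delta=L_\alpha V/2 .
\end{equation}
This tells us which personalization parameters a communication budget can afford. However, it charges every client $Kd$ real numbers, whatever its own $\alpha_i$ is, and it does not say how much of that traffic is necessary. We study the following question:
\begin{quote}\em
How many bits must each client upload, in total, for \eqref{eq:flix} to be solved to a given accuracy?
\end{quote}

\subsection{Key properties of the result}

The answer is governed by the \emph{influence} of client $i$,
\[
r_i:=\frac{\alpha_i^2L_i}{\sum_{j=1}^n\alpha_j^2\mu_j}.
\]
The influences add up to $\kappa$. A client has small influence if it is one of many, or if it personalizes much more than the others. Such a client needs essentially
\begin{equation}\label{eq:shannon}
\frac12\log_2\Big(1+\frac{r_i\Delta}{\epsilon}\Big)\quad\text{bits per coordinate over the whole run.}
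\end{equation}
\begin{itemize}[leftmargin=0.15in,itemsep=0.01in]
\item \textbf{Sharp constants.} Neither the factor $\frac12$ nor the coefficient of $r_i\Delta/\epsilon$ can be improved by any protocol (Theorem~\ref{thm:lower}). For many clients with equal parameters, we obtain the asymptotically exact minimax error (Corollary~\ref{cor:exact}).
\item \textbf{Each client pays for its own influence.} One run attains \eqref{eq:shannon} for all clients of small influence at once, while every other client uploads $O((1+\sqrt{r_i})\log(\Delta/\epsilon))$ bits per coordinate (Theorem~\ref{thm:upper}).
\item \textbf{No price in rounds or in assumptions on the losses.} The losses are as in \eqref{eq:source}, and the number of rounds is $O(\sqrt\kappa\log(\Delta/\epsilon))$.
\end{itemize}

\subsection{Related work}

The Scafflix method of \citet{scafflix} solves \eqref{eq:flix} in $O(\sqrt{\max_iL_i/\mu_i}\log(1/\epsilon))$ rounds. Accelerated gradient descent \citep{nesterov} needs $O(\sqrt\kappa\log(1/\epsilon))$, which is optimal for a broad class of methods \citep{as15}. Both send full vectors. When $n\gg\kappa$, fewer gradients per client suffice \citep{hannah}, but that count assumes exact real vectors.

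The best upload bounds that we know of come from DIANA \citep{diana}, which \citet{flix} also apply to \eqref{eq:flix}, and from its accelerated version \citep{adiana}. For a common smoothness constant and compressors of relative variance $\omega$, the analysis of \citet{he} gives $O((\omega+(1+\omega/\sqrt n)\sqrt\kappa)\log(1/\epsilon))$ rounds. With a good compressor this is $O((1+\sqrt{\kappa/n})\log(1/\epsilon))$ bits per coordinate for every client. \citet{bicolor} also compress the downlink. Lower bounds of order $\log(1/\epsilon)$ bits per coordinate are due to \citet{tl87} and \citet{ak21}. For $n\ge\kappa$, these results place the error after $R$ bits per coordinate at $e^{-\Theta(R)}$. A sharp exponent was obtained for a single worker by \citet{lkh}. We are not aware of an earlier sharp result for many clients with different minimizers.

Several of our tools are known. The compressor is a random spherical code, used for gradients by \citet{albasyoni}; the corresponding limit for a single message is due to \citet{safaryan}. The memory update is that of DIANA, and we read it as successive refinement in the sense of \citet{ec91}. The server runs accelerated dual averaging \citep{xiao}, and clients of large influence use a private version of the momentum of \citet{katyusha}. The lower bound uses the Gaussian model of the CEO problem \citep{oohama,wtv}, together with a score argument of the kind applied to interactive protocols by \citet{bho}. Our contribution is to show that the search for the optimum can be carried out at asymptotically no extra cost in bits, and that the resulting constants are the right ones for \eqref{eq:flix}.

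\section{THE FLIX PROBLEM WITH BIT BUDGETS}\label{sec:model}

Let $g_i(x):=\frac1nf_i(\alpha_ix+(1-\alpha_i)x_i)$, so that $\tilde f=\sum_ig_i$. The function $g_i$ is minimized at $x_i$. It is $\ell_i$-smooth and $m_i$-strongly convex, with $\ell_i:=\alpha_i^2L_i/n$ and $m_i:=\alpha_i^2\mu_i/n$. We abbreviate $L=L_\alpha=\sum_i\ell_i$ and $\mu=\mu_\alpha=\sum_im_i$, so $r_i=\ell_i/\mu$.

The numbers $\alpha_i,L_i,\mu_i,\Delta$ and a starting point $x^0$ are public, and $d\ge2$. An instance is \emph{admissible} if each $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex and
\begin{equation}\label{eq:adm}
\frac12\sum_{i=1}^n\ell_i\sqn{x^0-x_i}=\frac L2\big(V+\sqn{x^0-\xavg}\big)\le\Delta .
\end{equation}
The setting of \eqref{eq:source} is the case $x^0=\xavg$. We do not assume that $\xavg$ is known, since learning it also costs bits.

In a \emph{protocol}, all parties share random coins. The coins and the bits uploaded so far determine who speaks next and when to stop. Each uploaded bit is an arbitrary measurable function of the coins, the earlier bits and the speaker's loss. At the end the server outputs $\hat x$. The \emph{error} of the protocol is the supremum of $\EE[\tilde f(\hat x)-\min\tilde f]$ over admissible instances. Messages from the server are not counted. Bit budgets must hold in every run.

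\subsection{Motivation 1: from one compressed message to a benchmark}

The following heuristic explains \eqref{eq:shannon}. Imagine that client $i$ knows the minimizer $x^*$ and sends $\nabla g_i(x^*)$ once, using $R_i$ bits per coordinate. The best unbiased compressor has relative variance $1/(4^{R_i}-1)$. The total compression error $\zeta$ acts as a linear perturbation of $\tilde f$, which costs at most $\sqn\zeta/(2\mu)$ in objective value. By Proposition~\ref{prop:init} below, the expected cost is at most $\Delta\max_ir_i/(4^{R_i}-1)$. Setting each term equal to $\epsilon$ gives \eqref{eq:shannon}.

\subsection{Motivation 2: from DIANA to successive refinement}

Nobody knows $x^*$, so the bits that describe $\nabla g_i(x^*)$ must also be used to find it. We split the single message into many short refinements and let them drive an accelerated method. This reaches the benchmark up to a constant factor. To remove that factor, each client then adds its accumulated compression error to its own function as a linear term. For the perturbed problem the server's gradient estimates are far more accurate than before, so it can be solved almost exactly with very few further bits.

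\section{THEORY AND ALGORITHMS}\label{sec:theory}

We begin with three statements that do not depend on our algorithm. All proofs are in the appendix.

\begin{proposition}\label{prop:init}
Every admissible instance satisfies $\tilde f(x^0)-\tilde f(x^*)\le\Delta$ and $\sum_i\sqn{\nabla g_i(x^*)}/(2\ell_i)\le\Delta$.
\end{proposition}

\begin{proposition}\label{prop:code}
For every $\omega>0$ there is a random map $Q_\omega:\R^d\to\R^d$ with the following properties.
\begin{enumerate}[label=\roman*),itemsep=0in]
\item $\EE Q_\omega(v)=v$ and $\norm{Q_\omega(v)}\le\sqrt{1+\omega}\norm v$. Hence $\EE\sqn{Q_\omega(v)-v}\le\omega\sqn v$.
\item $Q_\omega(v)$ is determined by the shared coins, the scalar $\norm v$, and $\frac d2\log_2(1+1/\omega)+O_\omega(\log d)$ bits.
\item For any $v,v'$, the outputs can be coupled so that $\norm{Q_\omega(v)-Q_\omega(v')}\le\sqrt{1+\omega}\norm{v-v'}$.
\end{enumerate}
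\end{proposition}

The third statement limits every protocol, regardless of its number of rounds and its local computation.

\begin{theorem}\label{thm:lower}
Let $\mathcal S$ be a set of $k\ge1$ clients with the same influence $r$, and let $R>0$. For each $d$, take any protocol in which the clients of $\mathcal S$ together upload at most $kRd$ bits. The other clients are unrestricted. Then, for every $\tau>0$,
\[
\liminf_{d\to\infty}\ \mathrm{error}\ \ge\ \frac{1}{\big(1+\tau+r(1+k\tau)\big)^2}\cdot\frac{r\Delta}{4^R-1+(1+k\tau)^{-1}} .
\]
\end{theorem}

Taking $k=1$ and $\tau\to0$, we see that error $\epsilon$ in high dimension requires
\begin{equation}\label{eq:single}
R_i\ge\frac12\log_2\frac{r_i\Delta}{(1+r_i)^2\epsilon}
\end{equation}
bits per coordinate from each individual client $i$.

\subsection{Accelerated descent with successive refinement}

Fix a threshold $r_0\in(0,1]$. Client $i$ is \emph{light} if $r_i\le r_0$ and \emph{heavy} otherwise. The method consists of two calls to Algorithm~\ref{alg:phase}, whose length is set by a \emph{horizon} $W\ge2W_0$, where $W_0:=216$.

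Let $K$ be the least positive integer for which the solution $\theta$ of $W_0(1+\theta)^{K/2}=W$ satisfies $\theta\le1/(32\sqrt\kappa)$. Thus $K=O(\sqrt\kappa\log W)$. Put
\[
W_t:=W_0(1+\theta)^{t/2},\qquad \nu_t:=W_{t+1}-W_t,\qquad \lambda_t:=\frac{\nu_t}{W-W_0},
\]
so that $\sum_{t<K}\lambda_t=1$. The compression levels are
\begin{equation}\label{eq:p}
p_i^t:=1-\Big(\frac{1+r_iW_t}{1+r_iW_{t+1}}\Big)^{1+\sqrt{r_i}}\ \ \text{(light)},\qquad
p_i^t=p_i:=16\theta\max\{1,\sqrt{r_i}\}\ \ \text{(heavy)}.
\end{equation}
For a heavy client, $p_i\le\frac12$ because $r_i\le\kappa$, and we set $q_i:=1-(1-p_i)(1+\theta)$.

\begin{algorithm}[ht]
\caption{One phase.}\label{alg:phase}
\textbf{Input:} functions $g_i$, point $x^0$, memories $c_i^0$ known to the server and to client $i$, horizon $W$.

Set $z^0=u_i^0=\bar y_i^0=x^0$. For $t=0,\dots,K-1$:
\begin{enumerate}[leftmargin=0.25in,itemsep=0.01in,topsep=2pt]
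\item Let $y^t=(x^t+\theta z^t)/(1+\theta)$. A light client computes $v_i^t=\nabla g_i(y^t)$. A heavy client computes
\[
y_i^t=\frac{u_i^t+q_i\bar y_i^t+2\theta z^t}{1+q_i+2\theta},\qquad v_i^t=\nabla g_i(y_i^t)-m_i(y_i^t-x^0).
\]
\item Client $i$ uploads $Q_\omega(v_i^t-c_i^t)$, with $\omega=1/p_i^t-1$ and fresh coins. The client and the server set
\[
\hat v_i^t=c_i^t+Q_\omega(v_i^t-c_i^t),\qquad c_i^{t+1}=(1-p_i^t)c_i^t+p_i^t\hat v_i^t .
\]
\item The server forms $H^t=\sum_i\hat v_i^t-\sum_{\light}m_i(y^t-x^0)$ and broadcasts
\[
z^{t+1}=\frac{z^t+\theta(x^0-H^t/\mu)}{1+\theta}.
\]
\item Everyone sets $x^{t+1}=(x^t+\theta z^{t+1})/(1+\theta)$. A heavy client also sets
\[
u_i^{t+1}=y_i^t+\frac{2\theta}{1+\theta}(z^{t+1}-z^t),\qquad \bar y_i^{t+1}=(1-p_i)\bar y_i^t+p_iy_i^t .
\]
\end{enumerate}
\textbf{Output:} $x^K$.
\end{algorithm}

\begin{algorithm}[ht]
\caption{The full method, with horizons $W$ and $W'$.}\label{alg:full}
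\begin{enumerate}[leftmargin=0.25in,itemsep=0.01in,topsep=2pt]
\item Run Algorithm~\ref{alg:phase} on the $g_i$ from $x^0$, with zero memories and horizon $W$. Let $x^K$ be its output.
\item For a light client, set $\zeta_i=\sum_t\lambda_t(\hat v_i^t-v_i^t)$ and $c_i'=\sum_t\lambda_t\hat v_i^t$; nothing is sent. A heavy client sets $\zeta_i=0$ and uploads $c_i'=Q_{1/W}(\nabla g_i(x^K))$.
\item Run Algorithm~\ref{alg:phase} on the functions $g_i+\ev{\zeta_i,\cdot}$ from $x^K$, with memories $c_i'$ and horizon $W'$. Return its output $\hat x$.
\end{enumerate}
The scalar in each message is rounded to a fixed grid, as described in Appendix~\ref{app:upper}.
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$, and for every $\eta\in(0,1]$ there is $c_\eta>0$ depending only on $\eta$, such that the following holds for all $0<\epsilon\le c_\eta\Delta$. With suitable $r_0,W,W'$, Algorithm~\ref{alg:full} uses at most $C\sqrt\kappa\log(\Delta/\epsilon)$ rounds and satisfies
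\[
\EE\big[\tilde f(\hat x)-\min\tilde f\big]\le\epsilon
\]
on every admissible instance. Client $i$ uploads at most $R_id+O(\log d)$ bits in total, where
\begin{enumerate}[label=\roman*),itemsep=0.01in]
\item $\displaystyle R_i=\frac{1+\sqrt{r_i}}2\,\log_2\Big(1+(1+\eta)\frac{r_i\Delta}\epsilon\Big)$ if $r_i\le c_\eta$;
\item $R_i=C(1+\sqrt{r_i})\log(\Delta/\epsilon)$ otherwise.
\end{enumerate}
The constant in $O(\log d)$ may depend on $\eta,\epsilon,\Delta,n$ and the $\alpha_i,L_i,\mu_i$, but not on $d$ or on the losses.
\end{theorem}

For clients with equal parameters, the two theorems meet.

\begin{corollary}\label{cor:exact}
Suppose that all clients have the same $\alpha_i,L_i,\mu_i$. Let $\mathcal E_d(R)$ be the infimum of the errors of protocols in which each client uploads at most $Rd$ bits. If $n/\kappa\to\infty$ and $\kappa/n\ll R\ll\sqrt{n/\kappa}$, in particular if $R>0$ is fixed, then $\liminf_d\mathcal E_d(R)$ and $\limsup_d\mathcal E_d(R)$ are both
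\[
(1+o(1))\,\frac\kappa n\cdot\frac{\Delta}{4^R-1}.
\]
\end{corollary}

We can now read off how personalization trades against communication. In the first two items, the client is light and $\Delta$ and $\mu$ are held fixed.
\begin{itemize}[leftmargin=0.15in,itemsep=0.01in]
\item \textbf{Strong personalization.} If $r_i\Delta\ll\epsilon$, the client uploads about $r_i\Delta/(\epsilon\ln4)$ bits per coordinate. This is a small fraction of a bit, proportional to $\alpha_i^2$.
\item \textbf{High accuracy.} If $r_i\Delta\gg\epsilon$, halving $\alpha_i$ saves about one bit per coordinate. By \eqref{eq:single}, the cost is within a factor $1+\sqrt{r_i}+o(1)$ of the optimum, even if all other clients communicate for free.
\item \textbf{The affordable $\alpha$.} In Corollary~\ref{cor:exact}, let $\alpha_i=\beta$, $L_i=\hat L$ and $\Delta=\beta^2\hat LV_0/2$, where $V_0$ bounds $V+\sqn{x^0-\xavg}$. The largest $\beta$ for which the budget $R$ yields error $\epsilon$ is
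\[
(1+o(1))\sqrt{\frac{2\epsilon}{\hat LV_0}}\ \sqrt{\frac n\kappa\,(4^R-1)} .
\]
This is the sharp counterpart, in bits, of the sufficient condition that \citet{flix} derive from \eqref{eq:source}.
\end{itemize}

The result has limits. We claim no optimality for heavy clients; for equal parameters, part~ii) has the order already known for accelerated DIANA. The guarantee is in expectation, the downlink carries one uncompressed vector per round, and our value of $c_\eta$ is very small. The sharp bit count needs high dimension and an exponentially large codebook. The error analysis, however, uses only the mean and variance of $Q_\omega$. It therefore also applies to random sparsification with keep probability $1/(1+\omega)$, in which case client $i$ sends at most $(\ln4)R_id$ coordinates in expectation, in every dimension.

\clearpage
\appendix
\part*{APPENDIX}

\section{BASIC FACTS AND NOTATION}

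A convex $\ell$-smooth function $g$ satisfies \citep[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eq:interp}
g(x)\ge g(y)+\ev{\nabla g(y),x-y}+\frac1{2\ell}\sqn{\nabla g(x)-\nabla g(y)} .
\end{equation}
Let the $g_i$ be any $\ell_i$-smooth, $m_i$-strongly convex functions. We write $F=\sum_ig_i$, $x^*=\arg\min F$, $E(x)=F(x)-F(x^*)$ and $g_i^*=\nabla g_i(x^*)$. Since $\sum_ig_i^*=0$, summing \eqref{eq:interp} gives
\begin{equation}\label{eq:grad}
\sum_i\frac{\sqn{\nabla g_i(x)-g_i^*}}{2\ell_i}\le E(x).
\end{equation}
Strong convexity and smoothness give
\begin{equation}\label{eq:basic}
\frac\mu2\sqn{x-x^*}\le E(x)\le\frac{\sqn{\nabla F(x)}}{2\mu},\qquad E(y)\le2E(x)+L\sqn{y-x}.
\end{equation}
The last inequality follows from the quadratic upper bound at $x$, Young's inequality and $\sqn{\nabla F(x)}\le2LE(x)$.

Let $F'=F+\ev{\zeta,\cdot}$ have minimizer $x'$ and suboptimality $E'$, and put $Z=\sqn\zeta/(2\mu)$. Then
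\begin{equation}\label{eq:tilt}
E(x')\le Z,\qquad \big|\sqrt{E(x)}-\sqrt{E'(x)}\big|\le\sqrt Z\quad\text{for all }x.
\end{equation}
The first claim holds because $\nabla F(x')=-\zeta$. For the second, $E(x)=E'(x)-\ev{\zeta,x-x'}+E(x')\le E'(x)+2\sqrt{ZE'(x)}+Z$, and the roles of $F$ and $F'$ can be exchanged.

\section{PROOFS FOR SECTION~\ref{sec:theory}}

\subsection{Proofs of the algorithm-independent results}

\subsubsection{Proof of Proposition~\ref{prop:init}}

Smoothness at $x_i$ gives $\tilde f(x^0)\le\sum_ig_i(x_i)+\Delta\le\tilde f(x^*)+\Delta$. Next, add \eqref{eq:interp} for the pairs $(x^*,x_i)$ and $(x_i,x^*)$, and use $\nabla g_i(x_i)=0$ and $\sum_ig_i^*=0$:
\[
\sum_i\frac{\sqn{g_i^*}}{\ell_i}\le\sum_i\ev{g_i^*,x^*-x_i}=\sum_i\ev{g_i^*,x^0-x_i}\le\sum_i\frac{\sqn{g_i^*}}{2\ell_i}+\Delta .
\]
Rearranging finishes the proof.\qed

\subsubsection{Proof of Proposition~\ref{prop:code}}

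Define acute angles by $\sin^2\phi=\omega/(1+\omega)$ and $\sin\phi'=2^{-1/d}\sin\phi$. A spherical cap of angle $\phi'$ projects onto a $(d-1)$-dimensional ball of radius $\sin\phi'$. The unit sphere has area $d\,\mathrm{vol}(B^d)\le2d\,\mathrm{vol}(B^{d-1})$. So the cap has normalized measure at least $\sin^{d-1}\phi'/(2d)\ge\sin^d\phi/(4d)$.

Use the shared coins to draw $N=\lceil4d\ln(6d/\sin^2\phi)\sin^{-d}\phi\rceil$ independent uniform unit vectors. For $v\ne0$, let $e(v)$ be the one closest to $v/\norm v$, and let $\gamma=\EE\ev{e(v),v/\norm v}$, which does not depend on $v$. All $N$ vectors miss the cap around $v/\norm v$ with probability at most $\sin^2\phi/(6d)$. Moreover,
\[
\cos\phi'-\cos\phi\ge\tfrac12(\cos^2\phi'-\cos^2\phi)=\tfrac12(1-4^{-1/d})\sin^2\phi\ge\frac{3\sin^2\phi}{8d}.
\]
Hence $\gamma\ge\cos\phi'-\sin^2\phi/(3d)\ge\cos\phi=(1+\omega)^{-1/2}$.

Set $Q_\omega(v)=\norm ve(v)/\gamma$ and $Q_\omega(0)=0$. Rotational symmetry about $v$ gives unbiasedness, and i) follows. The index of $e(v)$ takes $\lceil\log_2N\rceil$ bits, which gives ii).

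For iii), we may assume $v,v'\ne0$. Let $O$ be a rotation in a plane containing $v$ and $v'$ that takes $v/\norm v$ to $v'/\norm{v'}$. Then $Oe(v)$ has the law of $e(v')$, and the operator $\norm{v'}O-\norm vI$ has norm $\norm{v-v'}$.\qed

\subsubsection{A lemma on estimating a sum}

\begin{lemma}\label{lem:sum}
Let $Y\sim\mathcal N(0,\tau I_d)$ and $G_1,\dots,G_k\sim\mathcal N(0,I_d)$ be independent, and let client $i$ hold $X_i=Y+G_i$. If a protocol uploads at most $kRd$ bits and outputs $\hat X$, then
\[
\EE\Big\|\hat X-\sum_iX_i\Big\|^2\ge\frac{kd}{4^R-1+(1+k\tau)^{-1}} .
\]
\end{lemma}

\begin{proof}
Fix the coins, let $\Pi$ be the transcript, and let $U=\sum_iX_i-\hat X$. We may assume $\EE\sqn U<\infty$. The inputs that lead to a given transcript form a product set, so the $G_i$ are conditionally independent given $(Y,\Pi)$. Put
\[
P_i=G_i-\EE[G_i\mid Y,\Pi],\qquad P=\sum_iP_i,\qquad B=\EE\sqn P=\sum_i\EE\sqn{P_i}.
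\]
There are at most $2^{kRd}$ transcripts, and the Gaussian law maximizes entropy for a given second moment. Therefore
\[
kRd\ge I(G_1,\dots,G_k;\Pi\mid Y)\ge\frac{kd}2\log_2\frac{kd}B,
\]
that is, $B\ge kd\,4^{-R}$.

The vector $S=\sum_iG_i-Y/\tau$ is jointly Gaussian with the $X_i$ and uncorrelated with each of them. It is therefore independent of $U$, and $\EE\ev{U,S}=0$. Its second moment is $J=d(k+1/\tau)$. Both $U-P$ and $S-P$ are functions of $(Y,\Pi)$, so $\EE\ev{U,P}=\EE\ev{S,P}=B$. By the Cauchy--Schwarz inequality,
\[
B^2=\big(\EE\ev{U,P-\tfrac BJS}\big)^2\le\EE\sqn U\cdot(B-B^2/J).
\]
Thus $\EE\sqn U\ge(1/B-1/J)^{-1}\ge kd/\big(4^R-\frac{k\tau}{1+k\tau}\big)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Take $x^0=0$. It is enough to specify the $g_i$. Indeed, any $\ell_i$-smooth, $m_i$-strongly convex $g_i$ with minimizer $x_i$ comes from the loss $f_i(y)=ng_i(x_i+(y-x_i)/\alpha_i)$, which has the required constants and the same minimizer.

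Let $\ell=r\mu$, and define $s,\rho>0$ by
\[
\frac{ks^2}{2\ell}\big(1+\tau+r(1+k\tau)\big)^2=\Delta,\qquad \rho=\frac{s(1+k\tau)}\mu .
\]
For $i\notin\mathcal S$, let $g_i(x)=\frac{m_i}2\sqn x$. For $i\in\mathcal S$, take $X_i$ as in Lemma~\ref{lem:sum}, put $b_i=sX_i/\sqrt d$, and let
\[
g_i(x)=\frac{m_i}2\sqn x-\ev{b_i,x}+\frac{\ell-m_i}2\Big(\frac{\ev{b_i,x}}{\norm{b_i}}-\rho\Big)_+^2 .
\]
This function is $\ell$-smooth and $m_i$-strongly convex. Its minimizer is $x_i=tb_i/\norm{b_i}$, where $m_it+(\ell-m_i)(t-\rho)_+=\norm{b_i}$. Hence $\norm{x_i}\le\rho+\norm{b_i}/\ell$.

Let $b=\sum_{i\in\mathcal S}b_i$, and let $\mathcal G$ be the event that $\norm{b_i}\le s(1+\tau)$ and $\ev{b_i,b}/\norm{b_i}\le\mu\rho$ for all $i\in\mathcal S$. As $d\to\infty$, the law of large numbers gives $\sqn{b_i}\to s^2(1+\tau)$ and $\ev{b_i,b}\to s^2(1+k\tau)$ in probability. Since $\tau>0$, it follows that $\Pr(\mathcal G)\to1$.

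On $\mathcal G$ we have $\norm{x_i}\le\frac s\ell(1+\tau+r(1+k\tau))$, so the instance is admissible. On $\mathcal G$ all the positive parts also vanish at $b/\mu$, so $x^*=b/\mu$.

Run the protocol on this random instance. Off $\mathcal G$, extend its rules arbitrarily and stop it if it would exceed the budget. The messages of clients outside $\mathcal S$ are determined by the coins and the earlier bits, so they need not be sent. Let $\check x$ be the projection of the output onto the ball of radius $ks(1+\tau)/\mu$ about $0$; this ball contains $x^*$ on $\mathcal G$. By \eqref{eq:basic},
\[
\mathrm{error}\ge\frac\mu2\EE\big[1_{\mathcal G}\sqn{\check x-b/\mu}\big]=\frac\mu2\EE\sqn{\check x-b/\mu}-o(1),
\]
because $\EE\norm{\check x-b/\mu}^4$ is bounded in $d$. Lemma~\ref{lem:sum}, applied to $\hat X=\mu\sqrt d\,\check x/s$, bounds the main term below by $\frac{ks^2}{2\mu}\big(4^R-1+(1+k\tau)^{-1}\big)^{-1}$. Substituting the value of $s$ proves the theorem.\qed

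\subsection{Analysis of one phase}

In this subsection the $g_i$ are arbitrary $\ell_i$-smooth, $m_i$-strongly convex functions, scalars are sent exactly, and $\Gamma$ is any number with
\begin{equation}\label{eq:Gamma}
E(x^0)\le\Gamma,\qquad\sum_i\frac{\sqn{c_i^0-g_i^*}}{2\ell_i}\le\Gamma .
\end{equation}
Algorithm~\ref{alg:phase} does not use $\Gamma$. Let $\EE_t$ denote expectation given the history before round $t$, and let $\xi_i^t=\hat v_i^t-v_i^t$. Under $\EE_t$ these vectors are independent and centered, and
\begin{equation}\label{eq:var}
\EE_t\sqn{\xi_i^t}\le\frac{1-p_i^t}{p_i^t}\sqn{v_i^t-c_i^t}.
\end{equation}

\subsubsection{A potential that absorbs the heavy clients}

\begin{lemma}\label{lem:potential}
Let $A_t=W_t^2$. There are random variables $\Psi_t$ with $\Psi_0\le3A_0\Gamma$, $\max\{E(x^t),E(y^t)\}\le3\Psi_t/A_t$, and
\[
\EE\Psi_{t+1}\le\EE\Psi_t+\frac{\theta^2A_t}\mu\sum_{\light}\EE\sqn{\xi_i^t}.
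\]
\end{lemma}

\begin{proof}
Translate so that $x^*=0$. The function $h_i(x)=g_i(x)-\frac{m_i}2\sqn{x-x^0}$ is convex and $\ell_i$-smooth. So is $D_i(x)=h_i(x)-h_i(0)-\ev{\nabla h_i(0),x}\ge0$. Optimality of $0$ gives $\sum_i\nabla h_i(0)=\mu x^0$ and $E(x)=\frac\mu2\sqn x+\sum_iD_i(x)$.

\emph{Definition of the potential.} For a heavy client, $\bar y_i^t$ is a convex combination of $x^0,y_i^0,\dots,y_i^{t-1}$. Let $\bar D_i^t$ and $\bar v_i^t$ be the same combinations of the values of $D_i$ and of $\nabla h_i$ at these points. Put $e_i^t=c_i^t-\bar v_i^t$, and define
\begin{gather*}
P_i^t=A_tD_i(x^t)\ \ \text{(light)},\qquad
P_i^t=\frac{A_t}2\big(D_i(u_i^t)+\bar D_i^t\big)\ \ \text{(heavy)},\\
\Psi_t=\frac{\mu A_t}2\big(\sqn{x^t}+\sqn{z^t}\big)+\sum_iP_i^t+\sum_{i\ \mathrm{heavy}}\frac{A_t}{32\ell_i}\sqn{e_i^t}.
\end{gather*}
Since $1+q_i+2\theta=(1+p_i)(1+\theta)$, the updates give $(1+\theta)(u_i^{t+1}+\bar y_i^{t+1})=u_i^t+\bar y_i^t+2\theta z^{t+1}$. By induction, $u_i^t+\bar y_i^t=2x^t$. Jensen's inequality then gives $P_i^t\ge A_tD_i(x^t)$ for every $i$, so $E(x^t)\le\Psi_t/A_t$. By \eqref{eq:basic} and $L\theta^2\le\mu/4$,
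\[
E(y^t)\le2E(x^t)+L\theta^2\sqn{z^t-x^t}\le3\Psi_t/A_t .
\]
We have $e_i^0=c_i^0-\nabla g_i(x^0)$, so $\sum_{i\ \mathrm{heavy}}\sqn{e_i^0}/(2\ell_i)\le4\Gamma$ by \eqref{eq:grad} and \eqref{eq:Gamma}. Hence $\Psi_0\le A_0(2\Gamma+\Gamma/4)$.

We now fix a round, drop the index $t$, and mark the next round by $+$. Note that $A^+=(1+\theta)A$. Put $y_i=y$ for light clients, $\nabla_i=\nabla D_i(y_i)$ and $\xi=\sum_i\xi_i$.

\emph{The server.} Step 3 reads $\mu(1+\theta)z^+=\mu z-\theta(\sum_i\nabla_i+\xi)$. Take the inner product with $Az^+$, and use $A^+\sqn{x^+}\le A\sqn x+\theta A\sqn{z^+}$. This gives
\begin{equation}\label{eq:server}
\frac{\mu A^+}2\big(\sqn{x^+}+\sqn{z^+}\big)\le\frac{\mu A}2\big(\sqn x+\sqn z-\sqn{z^+-z}\big)-\theta A\Big\langle\sum_i\nabla_i+\xi,\,z^+\Big\rangle .
\end{equation}

\emph{A light client.} We have $x^+-y=\frac\theta{1+\theta}(z^+-z)$. Smoothness gives
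\[
P_i^+\le A^+D_i(y)+\theta A\ev{\nabla_i,z^+-z}+\ell_i\theta^2A\sqn{z^+-z}.
\]
Convexity gives $D_i(y)\le D_i(x)+\ev{\nabla_i,y-x}$ and $D_i(y)\le\ev{\nabla_i,y}$. Adding these with weights $A$ and $\theta A$ gives $A^+D_i(y)\le P_i+\theta A\ev{\nabla_i,z}$. Thus
\begin{equation}\label{eq:lightstep}
P_i^+\le P_i+\theta A\ev{\nabla_i,z^+}+\ell_i\theta^2A\sqn{z^+-z}.
\end{equation}

\emph{A heavy client.} Smoothness at $y_i$ and $\bar D_i^+=(1-p_i)\bar D_i+p_iD_i(y_i)$ give
\[
P_i^+\le\frac A2(1+q_i+2\theta)D_i(y_i)+\frac A2(1-q_i)\bar D_i+\theta A\ev{\nabla_i,z^+-z}+\ell_i\theta^2A\sqn{z^+-z}.
\]
Let $\delta_i=v_i-\bar v_i$, and recall that $v_i=\nabla h_i(y_i)$. We bound $D_i(y_i)$ in three ways:
\[
D_i(u_i)+\ev{\nabla_i,y_i-u_i},\qquad
\bar D_i+\ev{\nabla_i,y_i-\bar y_i}-\frac{\sqn{\delta_i}}{2\ell_i},\qquad
\ev{\nabla_i,y_i}.
\]
The first and third bounds follow from convexity. The second follows by averaging \eqref{eq:interp} over the points that make up $\bar y_i$ and applying Jensen's inequality. With weights $1,q_i,2\theta$, the inner products add up to $2\theta\ev{\nabla_i,z}$. Therefore
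\begin{equation}\label{eq:heavystep}
P_i^+\le P_i+\theta A\ev{\nabla_i,z^+}+\ell_i\theta^2A\sqn{z^+-z}-\frac{q_iA}{4\ell_i}\sqn{\delta_i}.
\end{equation}
Next, $e_i^+=(1-p_i)e_i+p_i\xi_i$ and $\sqn{v_i-c_i}=\sqn{\delta_i-e_i}\le3\sqn{\delta_i}+\frac32\sqn{e_i}$. By \eqref{eq:var}, $\EE_t\sqn{e_i^+}\le(1-p_i/2)\sqn{e_i}+3p_i\sqn{\delta_i}$. Using $\theta\le p_i/16$ and $p_i^2\ge256\theta^2r_i$, we obtain
\[
\frac{A^+\EE_t\sqn{e_i^+}-A\sqn{e_i}}{32\ell_i}\le\frac{p_iA}{\ell_i}\Big(\frac{\sqn{\delta_i}}8-\frac{\sqn{e_i}}{128}\Big),\qquad
\frac{\theta^2A}\mu\EE_t\sqn{\xi_i}\le\frac{p_iA}{\ell_i}\Big(\frac{3\sqn{\delta_i}}{256}+\frac{3\sqn{e_i}}{512}\Big).
\]
Since $q_i\ge p_i-\theta\ge15p_i/16$, these add up to
\begin{equation}\label{eq:absorb}
\frac{A^+\EE_t\sqn{e_i^+}-A\sqn{e_i}}{32\ell_i}+\frac{\theta^2A}\mu\EE_t\sqn{\xi_i}\le\frac{q_iA}{4\ell_i}\sqn{\delta_i}.
\end{equation}

\emph{Summation.} Add \eqref{eq:server}, \eqref{eq:lightstep} and \eqref{eq:heavystep} over all clients. The terms $\ev{\nabla_i,z^+}$ cancel. Since $L\theta^2\le\mu/4$ and $\EE_t\ev{\xi,z}=0$, the terms involving $\xi$ and $z^+-z$ have conditional expectation at most
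\[
\EE_t\Big[-\theta A\ev{\xi,z^+-z}-\frac{\mu A}4\sqn{z^+-z}\Big]\le\frac{\theta^2A}\mu\EE_t\sqn\xi=\frac{\theta^2A}\mu\sum_i\EE_t\sqn{\xi_i}.
\]
Inequality \eqref{eq:absorb} removes the contribution of the heavy clients.
\end{proof}

\subsubsection{The light clients}

\begin{lemma}\label{lem:phase}
Let $M=5000$ and $r_0\le10^{-12}$, and put $\zeta=\sum_{\light}\sum_{t<K}\lambda_t\xi_i^t$. Then
\[
\max\{\EE E(x^t),\EE E(y^t)\}\le\frac{M\Gamma}{W_t}\quad(0\le t\le K),\qquad \frac{\EE\sqn\zeta}{2\mu}\le\chi\,\frac\Gamma W,
\]
where
\[
\chi=\frac W{W-W_0}\Bigg(\sqrt{1+r_0W_0+36M\sqrt{r_0}}+\sqrt{Mr_0+\frac{2M\ln W}{W-W_0}}\Bigg)^2 .
\]
In particular, $\chi$ is bounded by an absolute constant, and $\chi\to1$ as $r_0\to0$ and $W\to\infty$.
\end{lemma}

\begin{proof}
Define
\[
S_t=\sum_{\light}\frac{1+r_iW_t}{2\ell_i}\EE\sqn{c_i^t-g_i^*},\qquad
N_t=\sum_{\light}\frac{1+r_iW_t}{2\ell_i}\EE\sqn{c_i^t-v_i^t}.
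\]
By \eqref{eq:p}, $(1-p_i^t)/p_i^t\le(1+r_iW_t)/(r_i\nu_t)$. Hence \eqref{eq:var} gives the first inequality below, and Minkowski's inequality with \eqref{eq:grad} gives the second:
\begin{equation}\label{eq:N}
\frac1{2\mu}\sum_{\light}\EE\sqn{\xi_i^t}\le\frac{N_t}{\nu_t},\qquad
\sqrt{N_t}\le\sqrt{S_t}+\sqrt{(1+r_0W_t)\,\EE E(y^t)} .
\end{equation}
Since $\theta W_t\le3\nu_t$, Lemma~\ref{lem:potential} yields
\begin{equation}\label{eq:rec}
\EE\Psi_{t+1}\le\EE\Psi_t+18\nu_tN_t .
\end{equation}

\emph{The memories.} We claim that if $\EE E(y^s)\le M\Gamma/W_s$ for all $s<t$, then
\begin{equation}\label{eq:S}
S_t\le\big(1+r_0W_0+36M\sqrt{r_0}\big)\Gamma\le2\Gamma .
\end{equation}
Fix a light client, drop its index, and put $w_s=(1+rW_s)^{1+\sqrt r}$, so that $1-p^s=w_s/w_{s+1}$. By \eqref{eq:var},
\begin{align*}
\EE_s\sqn{c^{s+1}-g^*}&\le\sqn{(1-p^s)c^s+p^sv^s-g^*}+p^s(1-p^s)\sqn{v^s-c^s}\\
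&=(1-p^s)\sqn{c^s-g^*}+p^s\sqn{v^s-g^*}.
\end{align*}
Multiplying by $w_{s+1}$ and summing gives
\[
w_t\EE\sqn{c^t-g^*}\le w_0\sqn{c^0-g^*}+\sum_{s<t}(w_{s+1}-w_s)\EE\sqn{v^s-g^*}.
\]
Divide by $(1+rW_t)^{\sqrt r}$. The coefficient on the left becomes $1+rW_t$, and the first coefficient on the right becomes at most $1+r_0W_0$. Put $\sigma=\frac12\ln(1+\theta)$ and $j=t-s-1$, so that $W_{s+1}/W_t=e^{-j\sigma}$. By the mean value theorem, the coefficient of the $s$-th term is at most
\[
2r\nu_s\Big(\frac{1+rW_{s+1}}{1+rW_t}\Big)^{\sqrt r}\le2r\nu_s\Big(\frac2r\Big)^{\sqrt r}e^{-\sqrt r\,j\sigma}\le6\nu_s\min\{r_0,(j\sigma)^{-2}\}.
\]
Here we used $(2/r)^{\sqrt r}\le3$ and $a^2e^{-a}\le1$ for $a\ge0$. The last bound does not depend on the client. Divide by $2\ell_i$, sum over the light clients, and use \eqref{eq:grad} and $\nu_s/W_s=e^\sigma-1\le2\sigma$:
\[
S_t\le(1+r_0W_0)\Gamma+12M\Gamma\sum_{j\ge0}\sigma\min\{r_0,(j\sigma)^{-2}\}.
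\]
The sum is at most $\sigma r_0+\int_0^\infty\min\{r_0,a^{-2}\}\,da\le3\sqrt{r_0}$. This proves \eqref{eq:S}.

\emph{Induction.} We show that $3\EE\Psi_t/A_t\le M\Gamma/W_t$, which implies the first assertion. For $t=0$ this holds because $9W_0\le M$. Suppose it holds up to $t$. For $s\le t$, \eqref{eq:N} and \eqref{eq:S} give
\[
N_s\le2S_s+2(1/W_s+r_0)M\Gamma\le(6+2M/W_0)\Gamma .
\]
By \eqref{eq:rec}, $\EE\Psi_{t+1}\le3W_0^2\Gamma+18(6+2M/W_0)\Gamma W_{t+1}$. Therefore
\[
\frac{3\EE\Psi_{t+1}}{A_{t+1}}\le\Big(9W_0+324+\frac{108M}{W_0}\Big)\frac\Gamma{W_{t+1}}=\frac{4768\,\Gamma}{W_{t+1}}\le\frac{M\Gamma}{W_{t+1}} .
\]

\emph{The accumulated error.} The vectors $\xi_i^t$ are pairwise orthogonal in $L^2$. By \eqref{eq:N},
\[
\frac{\EE\sqn\zeta}{2\mu}\le\sum_t\frac{\lambda_t^2N_t}{\nu_t}=\frac1{W-W_0}\sum_t\lambda_tN_t .
\]
Minkowski's inequality and the second part of \eqref{eq:N} give
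\[
\Big(\sum_t\lambda_tN_t\Big)^{1/2}\le\max_t\sqrt{S_t}+\Big(M\Gamma\sum_t\lambda_t\big(r_0+1/W_t\big)\Big)^{1/2}.
\]
It remains to apply \eqref{eq:S} and $\sum_t\nu_t/W_t\le2K\sigma\le2\ln W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first assume that scalars are sent exactly, and remove this assumption at the end. By Proposition~\ref{prop:init}, the first phase satisfies \eqref{eq:Gamma} with $\Gamma=\Delta$.

\emph{Start of the second phase.} The second phase minimizes $F'=\tilde f+\ev{\zeta,\cdot}$, where $\zeta=\sum_i\zeta_i$ is the vector of Lemma~\ref{lem:phase}. Define $x'$, $E'$ and $Z$ as in \eqref{eq:tilt}, so $\EE Z\le\chi\Delta/W$. Given steps 1 and 2 of Algorithm~\ref{alg:full}, the second phase satisfies \eqref{eq:Gamma} with
\[
\Gamma'=E'(x^K)+\sum_i\frac{\sqn{c_i'-\zeta_i-\nabla g_i(x')}}{2\ell_i}.
\]
We show that $\EE\Gamma'\le C_1\Delta/W$ for an absolute constant $C_1$. By \eqref{eq:tilt} and \eqref{eq:grad}, $E'(x^K)\le2E(x^K)+2Z$ and $\sum_i\sqn{\nabla g_i(x')-g_i^*}/(2\ell_i)\le Z$. Both have expectation $O(\Delta/W)$, so it suffices to compare $c_i'-\zeta_i$ with $g_i^*$.

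For a light client, $c_i'-\zeta_i=\sum_t\lambda_t\nabla g_i(y^t)$. By Minkowski's inequality, \eqref{eq:grad} and $\sum_t\nu_t/\sqrt{W_t}\le3\sqrt W$,
\[
\Big(\sum_{\light}\frac{\EE\sqn{c_i'-\zeta_i-g_i^*}}{2\ell_i}\Big)^{1/2}\le\sum_t\lambda_t\sqrt{\frac{M\Delta}{W_t}}\le6\sqrt{\frac{M\Delta}W}.
\]
For the heavy clients, \eqref{eq:grad} and Propositions~\ref{prop:init} and~\ref{prop:code} give
\[
\sum_{i\ \mathrm{heavy}}\frac{\EE\sqn{c_i'-g_i^*}}{2\ell_i}\le\EE E(x^K)+\frac{2\Delta+2\EE E(x^K)}W=O(\Delta/W).
\]
This proves the bound on $\EE\Gamma'$.

\emph{Error.} Lemma~\ref{lem:phase}, applied conditionally, gives $\EE E'(\hat x)\le MC_1\Delta/(WW')$. By \eqref{eq:tilt} and Minkowski's inequality,
\[
\EE E(\hat x)\le\Big(\sqrt\chi+\sqrt{MC_1/W'}\Big)^2\frac\Delta W .
\]
Choose $W'\ge2W_0$, depending only on $\eta$, with $\sqrt{MC_1/W'}\le\eta/20$. Then choose $c_\eta\le10^{-12}$ so small that $2c_\eta W'\le\eta/3$, and that $\sqrt\chi\le1+\eta/20$ whenever $r_0=c_\eta$ and $W\ge1/c_\eta$. Set
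\[
r_0=c_\eta,\qquad W=(1+\eta/2)\Delta/\epsilon .
\]
Then $\EE E(\hat x)\le\frac{1+\eta/4}{1+\eta/2}\,\epsilon<\epsilon$. Since $W'\le W$, the number of rounds is $O(\sqrt\kappa\log(\Delta/\epsilon))$.

\emph{Bits.} By Proposition~\ref{prop:code}, a message with level $p$ costs $-\frac12\log_2(1-p)$ bits per coordinate, plus one scalar and $O(\log d)$ bits. For a light client these costs telescope. Over both phases they add up to at most
\[
\frac{1+\sqrt{r_i}}2\log_2\big[(1+r_iW)(1+r_iW')\big].
\]
Part i) follows from
\[
(1+r_iW)(1+r_iW')=1+r_iW\Big(1+\frac{W'}W+r_iW'\Big)\le1+\Big(1+\frac\eta3\Big)r_iW\le1+(1+\eta)\frac{r_i\Delta}\epsilon .
\]
For a heavy client, $-\frac12\log_2(1-p_i)\le p_i$ and $K\theta\le4\ln W$. So each phase costs at most $64\max\{1,\sqrt{r_i}\}\ln W$ bits per coordinate. Step 2 of Algorithm~\ref{alg:full} costs $\frac12\log_2(1+W)$. This gives part ii).

\emph{Rounding the scalars.} Round each transmitted norm down to a multiple of $\delta\in(0,1]$. This is the same as applying $Q_\omega$ to a vector within distance $\delta$ of the intended one. Couple the rounded run with the exact run, one message at a time, using Proposition~\ref{prop:code}~iii). Every other operation is a linear combination or the evaluation of a Lipschitz gradient. The number of operations and their Lipschitz constants do not depend on $d$ or on the losses. Moreover, $\norm{\nabla g_i(x^0)}\le\sqrt{2\ell_i\Delta}$ and $\norm{x^0-x^*}\le\sqrt{2\Delta/\mu}$.

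By induction over the operations, there is therefore a number $B$, independent of $d$, $\delta$ and the losses, with two properties. In both runs, all compressed vectors and $\hat x-x^*$ have norm at most $B$. The two outputs differ by at most $B\delta$. Their objective values then differ by at most $LB^2\delta$. A value of $\delta$ that does not depend on $d$ keeps the error below $\epsilon$, and each scalar takes $\lceil\log_2(1+B/\delta)\rceil$ bits. These bits are absorbed in the $O(\log d)$ term.\qed

\subsection{Proof of Corollary~\ref{cor:exact}}

All influences equal $r=\kappa/n$, and the hypotheses say that $r\to0$, $R/r\to\infty$ and $R\sqrt r\to0$.

For the upper bound, fix $\eta$ and take
\[
\epsilon=\frac{(1+\eta)r\Delta}{4^{R/(1+2\sqrt r)}-1}=(1+\eta+o(1))\frac{r\Delta}{4^R-1}.
\]
The second equality holds because the derivative of $a\mapsto\ln(4^a-1)$ is at most $\ln4+1/a$, and $(1+R)\sqrt r\to0$. Since $\epsilon/\Delta\to0$ and $r\to0$, Theorem~\ref{thm:upper}~i) eventually applies. It gives $R_i=R\,\frac{1+\sqrt r}{1+2\sqrt r}<R$, so the budget is met for all large $d$. Now let $\eta\to0$.

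For the lower bound, apply Theorem~\ref{thm:lower} with $k=n$ and $n\tau=(r\min\{R,1\})^{-1/2}$. Then $rn\tau\to0$, and $\tau\le rn\tau$ because $rn=\kappa\ge1$. Also $n\tau(4^R-1)\ge n\tau\min\{R,1\}\to\infty$. The bound of the theorem is therefore $(1-o(1))\,r\Delta/(4^R-1)$.\qed

\end{document}
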